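# GoTube Without Lipschitz Caps: A Short Proof of Convergence for Continuous-Depth Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of GoTube (Gruenbacher et al. 2022), under its original hypotheses. The theorem says that, given enough samples, the largest sampled perturbation times any factor $\mu>1$ bounds the true maximum perturbation with any desired confidence. The original proof surrounds every sample with a cap whose radius comes from an extreme-value fit and a concentration inequality. Ours uses one fixed neighborhood of one maximizer, as in classical random search. It needs only continuity of the flow in both time directions and independence of the samples. The same argument gives an explicit sample size when a Lipschitz constant of the model is known. We also show that dropping the caps closes a gap, because their guarantee can fail at a prescribed point.

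## Introduction

A continuous-depth model moves its state along the solutions of a differential equation. To verify its robustness, one must bound how far trajectories from a ball of initial states can drift from the trajectory of the center.

GoTube (Gruenbacher et al. 2022) does this by simulation. It samples the surface of the ball, records the largest drift, and multiplies it by a tightness factor $\mu>1$. Its main guarantee is Theorem 2 of that paper, which we call the *convergence theorem*: for enough samples, the resulting radius is conservative with probability at least $1-\gamma$.

The published proof has three layers:

1. A lemma bounds the distribution of difference quotients of local Lipschitz constants, using an extreme-value fit and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.
2. Theorem 1 of that paper, which we call the *cap theorem*, turns this bound into a radius around each sample.
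3. A conditioning argument shows that some cap probably contains a maximizer and is probably correct there.

None of these objects occurs in the statement of the convergence theorem. Does its proof need them?

In this work, we show that it does not. The theorem asks only for the existence of a sample size, so the proof may use a neighborhood that nobody can compute. Continuity supplies one around a maximizer, and it suffices that one sample lands there. Our contributions are:

- A complete two-step proof of the convergence theorem that uses no derivative of the flow, statistical estimate, covering or conditioning.
- An explicit sample size for the whole tube, from the same argument.
- An analysis of the cap theorem, whose inequality holds at a random point but can fail at a prescribed one.

The first item does not depend on the other two.

**Table 1:** Arguments for the convergence of sampled reachability bounds. All use independent samples and a reduction to the boundary of the initial set.

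| Argument | Sets analyzed | Further tools |
|---|---|---|
| SLR (Gruenbacher et al. 2021) | a cap for each sample | interval Lipschitz bounds, mean value inequality |
| GoTube (Gruenbacher et al. 2022) | a cap for each sample | extreme-value fit, DKW inequality, mean value inequality, conditioning |
| Lew et al. (2022), Theorem 1 | the random convex hull | convergence theory of random compact sets |
| Lew et al. (2022), Theorem 2 | a cover of the boundary | Lipschitz bound, covering numbers |
| **This paper** | **one fixed cap** | **none** |

## Related Work

**Global Optimization.** Independent trials all miss a region of probability $p$ with probability $(1-p)^N$. Brooks (1958) based random search on this calculation, and it underlies the standard convergence results of the field (Solis and Wets 1981; Zhigljavsky and Žilinskas 2008). The second step of our proof is this classical argument, and we claim no novelty for it. It is also well known that a narrow bump can be hidden from any method that sees only local information (Stephens and Baritompa 1998). Our counterexample realizes that idea with a flow.

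**Verification of Continuous-Depth Models.** The closest work is GoTube and its predecessor, stochastic Lagrangian reachability (SLR; Gruenbacher et al. 2021), both surveyed by Neubauer and Grosu (2022). Both papers observe that the maximum perturbation occurs on the surface of the ball because the flow is a homeomorphism. Our first step proves their observation directly. SLR also considers caps centered at the maximizer, with radii that depend on the samples. We fix the radius before sampling.

**Sampling-Based Reachability.** Lew et al. (2022) prove asymptotic and finite-sample guarantees for padded convex hulls of samples. The convergence theorem can be deduced from their results, which approximate the entire hull and so need more machinery (Table 1). Liu et al. (2026) give upper and lower bounds for Hausdorff approximation from samples with a density on the initial set. Scenario methods (Sivaramakrishnan et al. 2026) bound the probability that a new random trajectory leaves the tube. Theorem 3(a) below is of this kind, and uses an order-statistics argument going back to Wilks (1941).

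## Setup

We keep the notation and assumptions of Gruenbacher et al. (2022).

*Continuous-depth models.* Consider

$$\partial_t x=f(x),\qquad x(t_0)\in\mathcal B_0=B(x_0,\delta_0),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and forward-complete. This includes every globally Lipschitz $f$. The set $\mathcal B_0$ is a closed Euclidean ball of radius $\delta_0>0$, with surface $\mathcal B_0^S$. We write $\chi(t,x)$ for the solution starting at $x$, and fix times $t_0<\dots<t_k=T$.

*The flow.* We use the textbook theorem on continuous dependence: the maximal solutions of a locally Lipschitz ODE are unique, and together they form a continuous function of time and initial state on an open domain (Hartman 1964, Chapter V, Theorem 2.1). Hence $\Phi=\chi(t_j,\cdot)$ is continuous, its image $U$ is open, and integrating backward in time gives a continuous inverse $\Psi:U\to\mathbb R^n$.

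*Maximum perturbation.* Put

$$c=\Phi(x_0),\qquad d_j(x)=\|\Phi(x)-c\|,\qquad m_j^\star=\max_{x\in\mathcal B_0}d_j(x).$$

The maximum exists by compactness, and it is positive because $\Phi$ is injective.

*Samples.* The collection $\mathcal V$ consists of $N$ independent uniform points of $\mathcal B_0^S$, and $\bar m_{j,\mathcal V}=\max_{x\in\mathcal V}d_j(x)$. GoTube returns the ball $B(c,\mu\,\bar m_{j,\mathcal V})$. This ball contains every state reachable at time $t_j$ exactly when $\mu\,\bar m_{j,\mathcal V}\ge m_j^\star$.

*Caps.* For $x\in\mathcal B_0^S$ and $r>0$, the cap $B(x,r)^S=B(x,r)\cap\mathcal B_0^S$ has positive probability under the uniform distribution.

## Main Results

We begin with the convergence theorem, whose proof is short enough to give here in full.

**Theorem 1 (Convergence).** *For every model (1), time $t_j$ and factor $\mu>1$, there is $p\in(0,1]$ such that, for all $N\ge1$,*

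$$\Pr\big(\mu\,\bar m_{j,\mathcal V}\ge m_j^\star\big)\ \ge\ 1-(1-p)^N.\tag{2}$$

*In particular, for every $\gamma\in(0,1)$, this probability is at least $1-\gamma$ for all sufficiently large $N$.*

*Proof.* Choose $x^\star\in\mathcal B_0$ with $d_j(x^\star)=m_j^\star$.

*Step 1: $x^\star$ lies on the surface.* Push its endpoint away from $c$ and integrate backward. That is, for $s>1$ close to $1$, let

$$x_s=\Psi\big(c+s(\Phi(x^\star)-c)\big),$$

which is defined because $U$ is open. Then $d_j(x_s)=s\,m_j^\star>m_j^\star$, so $x_s\notin\mathcal B_0$. Since $x_s\to x^\star$ as $s\downarrow1$, we have $x^\star\in\mathcal B_0^S$.

*Step 2: one sample near $x^\star$ suffices.* Since $\mu\,d_j(x^\star)>m_j^\star$ and $d_j$ is continuous, we have $\mu\,d_j\ge m_j^\star$ on some cap $B(x^\star,\rho)^S$ with $\rho>0$. Let $p>0$ be its probability. The event $\mu\,\bar m_{j,\mathcal V}<m_j^\star$ requires all $N$ samples to miss this fixed cap, which has probability $(1-p)^N$. ∎

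The proof is unchanged if $d_j$ is measured in another norm, such as the ellipsoidal norms of SLR. It also works for any sampling distribution on $\mathcal B_0$ whose support contains the surface.

If a Lipschitz constant of $f$ is known, the radius $\rho$ can be written down.

**Theorem 2 (Explicit Sample Size).** *Let $f$ be globally $L$-Lipschitz in the Euclidean norm, let $\mu>1$, and let $\gamma\in(0,1)$. If*

$$N\ \ge\ 2n\left(\frac{2\mu\,e^{2L(T-t_0)}}{\mu-1}\right)^{n-1}\ln\frac k\gamma,\tag{3}$$

*then, with probability at least $1-\gamma$, we have $m_j^\star\le\mu\,\bar m_{j,\mathcal V}\le\mu\,m_j^\star$ for all $j=1,\dots,k$.*

*Proof sketch* (details in the Appendix): Grönwall's inequality bounds the slope of $d_j$ from above and $m_j^\star$ from below. This gives an admissible $\rho$ in Step 2, and projecting the cap onto a hyperplane bounds $p$.

We now turn to the cap theorem, and first recall its construction. Let $\lambda_x=\|\partial_x\Phi(x)\|$. One makes $\ell$ independent observations, each the maximum of $|\lambda_a-\lambda_b|/\|a-b\|$ over a fixed number of independent uniform pairs $(a,b)$ from the ball or its surface. A generalized extreme-value distribution $G$ is fitted to their empirical distribution function $\hat F$. Put

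$$\hat\gamma=1-\sqrt{1-\gamma},\qquad \epsilon_\ell=\sqrt{\frac{\ln\big(1/\min(\hat\gamma,\frac12)\big)}{2\ell}},\qquad F_L=G-\sup(G-\hat F)-\epsilon_\ell .$$

Let $\Delta\lambda$ be the $(1-\hat\gamma)$-quantile of $F_L$, and let $r_x$ be the positive root of

$$\lambda_x r+\Delta\lambda\,r^2=\mu\,\bar m_{j,\mathcal V}-d_j(x).$$

We take the cap to be empty if $r_x$ is undefined. The cap theorem asserts, for all $y\in B(x,r_x)^S$, that

$$\Pr\big(d_j(y)\le\mu\,\bar m_{j,\mathcal V}\big)\ge1-\gamma.\tag{4}$$

Its proof starts from a bound for randomly drawn points, while the original convergence proof applies (4) at the prescribed point $y=x^\star$. These two cases behave differently.

**Theorem 3 (Random and Prescribed Points).** *Fix $\mu>1$, $\gamma\in(0,1)$, all sample sizes, and a measurable method of fitting $G$.*

*(a) If $y$ is uniform on $\mathcal B_0^S$ and independent of $\mathcal V$, then $\Pr(d_j(y)\le\bar m_{j,\mathcal V})\ge N/(N+1)$. This gives (4) whenever $N\ge\ell$ and $\ell$ is large enough for $\Delta\lambda$ to exist for some data.*

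*(b) Let $\mathcal B_0$ be the unit disc, let $t_j-t_0=1$, and let $x$ be the first sample. Suppose that $r_x>0$ with positive probability for the model $f(u,v)=(\sin v,0)$. Then, for every $\eta>0$, there are a smooth, globally Lipschitz model and a point $y\in\mathcal B_0^S$ such that $\Pr(y\in B(x,r_x)^S)>0$ and*

$$\Pr\big(d_j(y)\le\mu\,\bar m_{j,\mathcal V}\big)<\eta,\qquad \Pr\big(d_j(y)\le\mu\,\bar m_{j,\mathcal V}\ \big|\ y\in B(x,r_x)^S\big)<\eta .$$

The assumption in (b) says only that the construction sometimes produces a cap. It is needed because the cap theorem leaves the fitting method open. The Appendix verifies it for the minimum-distance fit.

*Proof sketch* (details in the Appendix): Part (a) follows from the symmetry between $y$ and the samples. For (b), we add a fast horizontal drift in a thin strip through $y$. With high probability no sample meets the strip, and then the computed caps are unchanged although $y$ travels far.

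## Discussions, Scope and Conclusions

We proved the convergence theorem of GoTube from two facts: a maximizer lies on the surface of the initial ball, and independent samples eventually visit any fixed cap around it. Both facts are old. The simplification lies in seeing that they suffice, so that all three layers of the original proof can be removed.

**Can either step be avoided?** The theorem implies the substance of both. Its failure probability is exactly $(1-p_\mu)^N$, where $p_\mu$ is the probability that one sample satisfies $\mu\,d_j\ge m_j^\star$. The theorem is therefore equivalent to $p_\mu>0$, which is what Step 2 shows. Letting $\mu\downarrow1$ then forces the maximum to be attained on the surface, which is what Step 1 provides.

**What about the stopping rule?** Like the original statement, Theorem 1 concerns a sample size that may depend on the model. GoTube decides when to stop by using the area of its caps to estimate the probability in (2). Theorem 1 does not validate this estimate, and Theorem 3(b) shows that the cap theorem cannot be relied on to do so. Theorem 2 gives a valid stopping rule when $L$ is known.

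**Limitations.** The bound (3) is a worst-case estimate, exponential in dimension and horizon, and we do not claim that it is sharp. Liu et al. (2026) show that growth of this kind is unavoidable in a related estimation problem. As in the original theorem, the flow is exact, and numerical integration error is not modeled.

## References

Brooks, S. H. 1958. A discussion of random methods for seeking maxima. *Operations Research* 6(2): 244–251.

Gruenbacher, S.; Hasani, R.; Lechner, M.; Cyranka, J.; Smolka, S. A.; and Grosu, R. 2021. On the verification of neural ODEs with stochastic guarantees. In *AAAI*. arXiv:2012.08863.

Gruenbacher, S.; Lechner, M.; Hasani, R.; Rus, D.; Henzinger, T. A.; Smolka, S. A.; and Grosu, R. 2022. GoTube: Scalable stochastic verification of continuous-depth models. arXiv:2107.08467. Published in *AAAI* with "statistical" in the title. Our statements refer to the arXiv version.

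Hartman, P. 1964. *Ordinary Differential Equations*. Wiley.

Lew, T.; Janson, L.; Bonalli, R.; and Pavone, M. 2022. A simple and efficient sampling-based algorithm for general reachability analysis. In *L4DC*. arXiv:2112.05745.

Liu, J.; Tabbara, I.; Sibai, H.; and Mallada, E. 2026. Fundamental limits of sampling-based reachability: Geometry and flow distortion. arXiv:2610.40473.

Neubauer, S. A.; and Grosu, R. 2022. Robustness analysis of continuous-depth models with Lagrangian techniques. In *Principles of Systems Design*, LNCS 13660, 625–649. Springer.

Sivaramakrishnan, V.; Devonport, R.; Pilipovsky, J. Y.; Kalagarla, K. C.; Tsiotras, P.; Oishi, M. M. K.; and Phillips, S. A. 2026. SAVER-Tubes: Sampling-based verification of black-box systems with stochastic reach tubes. arXiv:2612.31599.

Solis, F. J.; and Wets, R. J.-B. 1981. Minimization by random search techniques. *Mathematics of Operations Research* 6(1): 19–30.

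Stephens, C. P.; and Baritompa, W. 1998. Global optimization requires global information. *Journal of Optimization Theory and Applications* 96(3): 575–588.

Wilks, S. S. 1941. Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics* 12(1): 91–96.

Zhigljavsky, A.; and Žilinskas, A. 2008. *Stochastic Global Optimization*. Springer.

## Appendix: Proofs of the Theorems

Theorem 1 was proved in full above and uses nothing from this appendix.

### Proof of Theorem 2 (Explicit Sample Size)

Fix $j$. Put $K=e^{L(T-t_0)}$ and $\varepsilon=(1-1/\mu)/K^2\in(0,1)$. Grönwall's inequality, applied forward and backward in time, gives

$$K^{-1}\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le K\|x-y\|.$$

By Step 1, $\|x^\star-x_0\|=\delta_0$, so the left inequality gives $\delta_0\le K m_j^\star$. For $\|x-x^\star\|\le\varepsilon\delta_0$, the right inequality gives

$$d_j(x)\ge m_j^\star-K\varepsilon\delta_0\ge(1-K^2\varepsilon)\,m_j^\star=m_j^\star/\mu .$$

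We may therefore take $\rho=\varepsilon\delta_0$ in Step 2. We claim that this cap has probability

$$p\ge\frac1{2n}\left(\frac\varepsilon2\right)^{n-1}.\tag{S1}$$

For $n=1$, the surface has two points and $p=1/2$.

For $n\ge2$, rescale to $\delta_0=1$ and let $\omega_n$ be the volume of the unit ball of $\mathbb R^n$. The angular radius $\theta$ of the cap satisfies $2\sin(\theta/2)=\varepsilon$, so $\theta<\pi/3$. Orthogonal projection onto the tangent hyperplane at $x^\star$ maps the cap onto an $(n-1)$-ball of radius $\sin\theta=\varepsilon\cos(\theta/2)\ge\varepsilon/2$. Projection does not increase area, so the cap has area at least $\omega_{n-1}(\varepsilon/2)^{n-1}$. (SLR uses the same comparison.) The sphere has area $n\omega_n\le2n\omega_{n-1}$, because the unit ball fits in a cylinder of radius $1$ and height $2$. This proves (S1).

By (3) and (S1), $pN\ge\ln(k/\gamma)$. By (2), the bound $m_j^\star\le\mu\,\bar m_{j,\mathcal V}$ fails with probability at most $e^{-pN}\le\gamma/k$. Summing over $j$ gives total failure probability at most $\gamma$. The other bound always holds, since $\bar m_{j,\mathcal V}\le m_j^\star$. ∎

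### Proof of Theorem 3 (Random and Prescribed Points)

*(a)* The values of $d_j$ at $y$ and at the $N$ samples are independent and identically distributed. At most one of them strictly exceeds all the others. By symmetry, $\Pr(d_j(y)>\bar m_{j,\mathcal V})\le1/(N+1)$.

By definition, $F_L\le\hat F-\epsilon_\ell\le1-\epsilon_\ell$. The quantile $\Delta\lambda$ can therefore exist only if $\epsilon_\ell\le\hat\gamma$. Since $\hat\gamma\le\gamma$, this forces

$$\ell\ge\frac{\ln2}{2\gamma^2}\ge\frac1{4\gamma^2}.$$

If $N\ge\ell$, then $N+1\ge1+1/(4\gamma^2)\ge1/\gamma$, and (4) follows.

*(b)* A model $f(u,v)=(h(v),0)$ has the time-one flow $\Phi(u,v)=(u+h(v),v)$. Call $h(v)=\sin v$ the base model. It fixes the center $x_0=0$ and has $d_j\le2$ on the disc.

By assumption, the cap $B(x,r_x)^S$ has positive expected length in the base model. By Fubini's theorem, the points that it contains with positive probability form a set of positive length. Choose such a point $y=(u_*,v_*)$ with $v_*\ne0$, and call its probability of being in the cap $q>0$.

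Let $\beta$ be a smooth function supported in $[-1,1]$ with $\beta(0)=1$. For $0<w<|v_*|$, define the modified model by

$$h_w(v)=\sin v+(2\mu+3)\,\beta\!\left(\frac{v-v_*}{w}\right).$$

It is smooth and globally Lipschitz. Its flow agrees with the base flow outside the closed strip $|v-v_*|\le w$, and in particular near the center. It also satisfies

$$d_j(y)\ge u_*+\sin v_*+2\mu+3\ge2\mu+1.\tag{S2}$$

Run the construction on both models with the same random points. Let $E_w$ be the event that at least one of them, including those used for the fit, lies in the strip. There is a fixed finite number of points, and the line $v=v_*$ has probability zero. Hence $e_w=\Pr(E_w)\to0$ as $w\to0$.

Outside $E_w$, the two models give the same distances $d_j$ and the same factors $\lambda$ at all sampled points. They therefore give the same cap and the same $\bar m_{j,\mathcal V}\le2$, and (S2) yields $d_j(y)>\mu\,\bar m_{j,\mathcal V}$. In the modified model, then,

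$$\Pr\big(d_j(y)\le\mu\,\bar m_{j,\mathcal V}\big)\le e_w,\qquad \Pr\big(y\in B(x,r_x)^S\big)\ge q-e_w .$$

For small $w$ we have $q-e_w>0$, and the conditional probability is at most $e_w/(q-e_w)$. Both this quotient and $e_w$ are below $\eta$ once $w$ is small enough. ∎

**The assumption in (b) can be met.** Let $G$ minimize $\sup|G-\hat F|$ up to an error of $1/\ell$, and take $\ell$ so large that $\epsilon_\ell+2/\ell<\hat\gamma$.

In the base model, $|\lambda_a-\lambda_b|/\|a-b\|$ is continuous and nonconstant on the connected set of pairs $a\ne b$. The support of each observation therefore contains an open interval $I\subset(0,\infty)$. Choose a Gumbel distribution $G_0$ whose quantiles at the levels $(i-\frac12)/\ell$, for $i=1,\dots,\ell$, all lie in $I$. With positive probability, the observations lie in $I$ and are so close to these quantiles that $\sup|G_0-\hat F|<1/\ell$.

On this event $\sup(G-\hat F)<2/\ell$, so $F_L$ eventually exceeds $1-\hat\gamma$ and $\Delta\lambda$ is finite. It is positive because $F_L\le\hat F-\epsilon_\ell<0$ to the left of the smallest observation. Finally, $\mu\,\bar m_{j,\mathcal V}-d_j(x)\ge(\mu-1)\,\bar m_{j,\mathcal V}>0$, so $r_x>0$.
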